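# A coupled Gibbs-posterior for stochastic MALA: Sharp oracle inequalities without symmetry or light tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bieringer, Kasieczka, Steffen and Trabs proved an oracle inequality for the surrogate posterior of a corrected stochastic MALA. It has leading constant 12 and requires symmetric noise with exponential moments. We propose a different correction, which couples about $\log_2\log_2n$ copies of the parameter through clipped loss differences. The resulting posterior still factorizes over the observations and is the invariant law of a mini-batch MALA. One draw from it satisfies an oracle inequality with leading constant one, optimal remainder and exponential deviations. The noise only needs a bounded conditional variance, and the sample may contain adversarial outliers. A trimmed version covers moments of any order $p\in(1,2]$ and adapts to $p$ and to the noise level. For deep ReLU networks we obtain the minimax rate, up to logarithms, under skewed noise with finite variance.

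## 1 Introduction

Mini-batch Metropolis-Hastings (MH) methods exploit that the log-density of a posterior is a sum over the observations. The regression procedures with the strongest guarantees under misspecification and heavy tails, such as tournaments and min-max rules, lack this structure. We show that a posterior with an additive loss can have such guarantees too.

Our starting point is the main theorem of Bieringer et al. (2023). They consider a bounded class $\{f_\theta:\theta\in[-B,B]^Q\}$ which is $\Delta$-Lipschitz with respect to a norm with unit ball $\mathcal B_1$. For a draw $\tilde f_{\lambda,\rho}$ from the surrogate posterior of their corrected stochastic MALA (csMALA), they bound the excess risk by

$$\mathcal E(\tilde f_{\lambda,\rho})\le12\,\mathcal E(f_{\theta^*})+\frac{K_1}{n}\big(Q\log(B\Delta n)-\log\operatorname{vol}(\mathcal B_1)+\log(2/\delta)\big)\tag{1.1}$$

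with probability $1-\delta$, where $\theta^*$ is the oracle parameter. The noise must satisfy Bernstein's moment condition. It must also be symmetric whenever the batch proportion $\rho$ is below one.

For this same estimator with $\rho<1$, we reduce the constant 12 to any number above one and the moment condition to bounded variance (Proposition 6). Further progress requires a change of the estimator. Without symmetry it can be inconsistent. Moreover, estimators with values in a non-convex class cannot in general combine leading constant one with a remainder $o(n^{-1/2})$, see Mendelson (2019).

We therefore change the correction. Our main result (Theorem 2, Corollary 4) gives (1.1) **with leading constant one, without symmetry, and with only a second moment**. The remainder keeps its order, and this order is optimal. Theorem 3 allows infinite variance and needs no information about the noise.

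**Related literature.** For finite classes and bounded responses, Høgsgaard et al. (2026) prove that the Gibbs-posterior mean is optimal in expectation. In deviation, exponential weights are suboptimal (Dai et al., 2012). Wang and Yang (2026) refine the complexity term for Gibbs-posteriors under light tails, a direction we do not pursue. Robust posteriors based on pairwise comparisons are due to Audibert and Catoni (2010), Baraud (2024) and Khribch and Alquier (2026). They involve an inner integral over competitors and do not factorize over the data. For additive losses, Fan et al. (2024) show that least squares and optimally tuned Huber networks both lose a power of $n$ under finite variance.

Outside the Bayesian framework, the tournament of Mendelson (2019) attains leading constant one for square integrable responses, under a uniform integrability condition on the class. Oliveira and Resende (2023) treat contamination for convex classes, and Li and Neykov (2026) for well-specified star-shaped classes. To our knowledge, no posterior with an additive loss was known to satisfy a sharp inequality with optimal deviations under finite variance.

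Several ingredients are borrowed. Truncated loss differences appear in Alquier (2008) and Audibert and Catoni (2010). Paying for stochastic errors with the gain from averaging underlies the star estimator (Audibert, 2007) and $Q$-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014). Localization in $\log\log n$ steps goes back to Koltchinskii and Panchenko (2000). We compare trimming with clipping as in Lugosi and Mendelson (2021). The sampler is a variant of those of Zhang et al. (2020) and Yuan and Wang (2024). Our contribution is the coupled posterior and its analysis.

**Organization.** Section 2 constructs the posteriors and the sampler. Section 3 contains the oracle inequalities, which Section 4 applies to neural networks. Section 5 concludes, and the proofs are in Section 6.

## 2 Coupled Gibbs-posteriors for regression

Let $Y=f(\mathbf X)+\varepsilon$ with $\mathbb E[\varepsilon\mid\mathbf X]=0$. The sample $\mathcal D_n=(\mathbf X_i,Y_i)_{i\le n}$, $n\ge4$, consists of i.i.d. copies of $(\mathbf X,Y)$, of which an adversary may have replaced up to $n_{\rm out}\ge0$. Write $\|\cdot\|$ for the $L^2(\mathbb P^{\mathbf X})$-norm and $\mathcal E(g)=\|g-f\|^2$.

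Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ be a jointly measurable class and $\Pi$ any prior on $\Theta$. We abbreviate $\mathcal E(\theta)=\mathcal E(f_\theta)$, $\ell_i(\theta)=(Y_i-f_\theta(\mathbf X_i))^2$ and $[u]_M=(-M)\vee(u\wedge M)$. The letter $C$ denotes numerical constants, which may change from line to line.

**Assumption A.** There are $C_f,\sigma>0$ and $p\in(1,2]$ such that $\|f\|_\infty\le C_f$, $\|f_\theta\|_\infty\le C_f$ for all $\theta$, and $\mathbb E[|\varepsilon|^p\mid\mathbf X]\le\sigma^p$ a.s. We set $V=(\sigma+2C_f)^2$.

### 2.1 Prior and posterior distribution

Let $K=\lceil\log_2\log_2n\rceil$, so that $K\le5$ for $n\le2^{32}$. Define probability weights $w_1,\dots,w_{K+1}$ and constants $c_1,\dots,c_K$ by

$$w_k\propto2^{-k-2^{k-1}},\qquad c_k=\frac{w_{k+1}}{8kw_k}=\frac{2^{-2^{k-1}}}{16k}.$$

We compare two parameters through

$$U_{ik}(\theta,\theta')=\ell_i(\theta)-\ell_i(\theta')-c_k\big(f_\theta(\mathbf X_i)-f_{\theta'}(\mathbf X_i)\big)^2.$$

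Introduce an extra symbol $\circ$ with $f_\circ=0$. For $\boldsymbol\theta=(\theta_1,\dots,\theta_K)\in\Theta^K$ put $\theta_{K+1}=\circ$. The *coupled posterior* is

$$\widehat\Pi_\lambda(\mathrm d\boldsymbol\theta\mid\mathcal D_n)\propto\exp\Big(-\frac\lambda n\sum_{i=1}^n\sum_{k=1}^Kk\,\big[U_{ik}(\theta_k,\theta_{k+1})\big]_{4V/c_k}\Big)\Pi^{\otimes K}(\mathrm d\boldsymbol\theta),\tag{2.1}$$

and one draw from it defines the estimator

$$\widehat f=\sum_{k=1}^Kw_kf_{\theta_k}.\tag{2.2}$$

Without the clipping and the last term of $U_{ik}$, summation by parts turns (2.1) into $K$ independent Gibbs-posteriors. So each copy is centered at the next one before it is clipped. The clipping bias is then controlled by the squared distance between neighboring copies, and averaging in (2.2) gains a multiple of that distance back.

### 2.2 A trimmed posterior

To avoid using $V$, we let the posterior choose what to discard. Fix an integer $1\le m<n/2$. For each $k$ add a set $J_k\subseteq\{1,\dots,n\}$ of size $m$ and a threshold $t_k\in\mathbb R$, and put

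$$S_k(\theta,\theta',J,t)=\frac1n\Big(\sum_{i\notin J}\big(U_{ik}(\theta,\theta')\vee t\big)-\big(m+\tfrac12\big)t\Big).$$

The *trimmed posterior* has density proportional to

$$\exp\Big(-\lambda\sum_{k=1}^Kk\,S_k(\theta_k,\theta_{k+1},J_k,t_k)\Big)\tag{2.3}$$

with respect to $\Pi^{\otimes K}$, counting measure in the $J_k$ and Lebesgue measure in the $t_k$. Section 6.4 shows that it is proper. We denote the average (2.2) of one draw by $\check f$.

### 2.3 A stochastic MALA

Let $\Pi$ be uniform on $[-B,B]^Q$. For this subsection only, suppose that $|f_\theta(\mathbf x)-f_{\theta'}(\mathbf x)|\le\Delta(\mathbf x)|\theta-\theta'|_\infty$ with a known function $\Delta>0$. Then (2.1) has a density proportional to $\exp(-\sum_i\Phi_i(\omega))$ on a box $\Omega$. Here $\Phi_i$ uses only observation $i$ and has $|\cdot|_\infty$-Lipschitz constant

$$\Lambda_i=\frac{2\lambda}nK(K+1)(|Y_i|+2C_f)\Delta(\mathbf X_i).$$

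Fix $\rho\in(0,1]$ and $\gamma,s>0$. Put $r_\rho=\rho n/\sum_i\Lambda_i$, $h_i=r_\rho\Lambda_i$ and $\pi_i(u)=1-e^{-(h_i+u)/2}$. One step from $\omega$ is as follows.

1. Draw a Bernoulli($\rho$) batch and let $g$ be a bounded measurable version of the associated stochastic gradient. Draw $\omega'\sim q(\cdot\mid\omega)=\mathcal N(\omega-\gamma g(\omega),s^2\mathrm{Id})$. Reject unless $\omega'\in\Omega$ and $|\omega'-\omega|_\infty<r_\rho$.
2. Draw Poisson($\rho n$) many indices with probabilities proportional to $\Lambda_i$. For each distinct index compute $u_i=\Phi_i(\omega')-\Phi_i(\omega)$, and put $i$ into a set $I$ with probability $\pi_i(u_i)/(1-e^{-h_i})$.
3. Accept with probability
$$1\wedge\frac{q(\omega\mid\omega')}{q(\omega'\mid\omega)}\prod_{i\in I}\frac{e^{-u_i}\pi_i(-u_i)}{\pi_i(u_i)}.$$

**Proposition 1.** *For every $\rho\in(0,1]$ this chain is reversible with respect to (2.1) and uniformly ergodic. From every state, one step evaluates at most $2\rho n$ observations on average.*

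The exponent in (2.3) is also a sum over $i$ of Lipschitz functions of $(\boldsymbol\theta,t_1,\dots,t_K)$. Hence (2.3) is invariant under the same step, alternated with MH moves that exchange one element of some $J_k$. Each exchange evaluates two observations.

In contrast, the joint target of csMALA includes observation $i$ in the batch with conditional probability $(1+(1-\rho)e^{\lambda\ell_i(\theta)/n})^{-1}$. This is at least $1/3$ whenever $\lambda\ell_i(\theta)\le n\log2$, however small $\rho$ is.

## 3 Oracle inequalities

### 3.1 The sharp oracle inequality

**Assumption B.** There is $D\ge1$ such that, for every $t\ge1$, the class $\mathcal F$ is covered by at most $e^{tD}$ $\|\cdot\|$-balls of radius $C_fn^{-t}$ with centers in $\mathcal F$.

For a finite class one can take $D=1\vee\log|\mathcal F|$. Our benchmark is

$$F_\lambda=\inf_\varrho\Big(\int\mathcal E\,\mathrm d\varrho+\frac{\operatorname{KL}(\varrho\mid\Pi)}\lambda\Big)=-\frac1\lambda\log\int e^{-\lambda\mathcal E}\,\mathrm d\Pi.\tag{3.1}$$

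The infimum is over probability measures on $\Theta$, and the equality is the Donsker-Varadhan formula.

**Theorem 2 (Sharp PAC-Bayes oracle inequality).** *Grant Assumption A with $p=2$ and Assumption B, and let $\lambda=n/V$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample and the draw,*

$$\mathcal E(\widehat f)\le F_\lambda+\frac{CV}n\big(D+n_{\rm out}+\log(2/\delta)\big).$$

The estimator does not depend on $D$, $n_{\rm out}$ or $\delta$, and its law does not depend on $\rho$.

**Theorem 3 (Noise-adaptive oracle inequality).** *Grant Assumptions A and B, and let $\lambda=n\log(n)/C_f^2$. There is a numerical constant $C_0$ such that, if $\delta\in(0,1)$ and*

$$C_0\big(D+n_{\rm out}+K+\log(2/\delta)\big)\le m<n/2,$$

*then with probability at least $1-\delta$*

$$\mathcal E(\check f)\le F_\lambda+CV\Big(\frac mn\Big)^{2-2/p}.$$

Neither $p$ nor $\sigma$ enters the construction of $\check f$. We now specialize to the setting of (1.1).

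**Corollary 4.** *Grant Assumption A with $C_f\ge1$. Let $\Pi$ be uniform on $\Theta=[-B,B]^Q$, let $\|f_\theta-f_{\theta'}\|\le\Delta|\theta-\theta'|_\Theta$ for a norm with unit ball $\mathcal B_1$, and let $\theta^*$ minimize $\mathcal E$. Consider either of two cases:*

*(a) $\theta^*+(2\Delta n)^{-1}\mathcal B_1\subseteq\Theta$, and $D=Q\log(4B\Delta n^2)-\log\operatorname{vol}(\mathcal B_1)$.*

*(b) $|\cdot|_\Theta=|\cdot|_\infty$, $B,\Delta\ge1$, and $D=Q\log(2B\Delta n)$.*

*Then Assumption B holds, and Theorems 2 and 3 hold with $\mathcal E(f_{\theta^*})$ in place of $F_\lambda$. In particular, for $p=2$, with probability at least $1-\delta$,*

$$\mathcal E(\widehat f)\le\mathcal E(f_{\theta^*})+\frac{CV}n\big(D+n_{\rm out}+\log(2/\delta)\big).$$

The inclusion in (a) is the large-sample condition used in the proof of (1.1). Case (b) covers every $n\ge4$ and oracles on the boundary. A standard application of Fano's inequality shows that the complexity terms cannot be improved in general, including the logarithm.

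**Proposition 5.** *Let $p\in(1,2]$ and $Q\log n\le n$. There is a class as in Corollary 4(b), with $B=C_f=1$ and $\Delta=n$, with the following property. For every estimator $g$, some distribution with $f\in\mathcal F$ satisfies Assumption A with $\sigma=2$ and*

$$\mathbb P\Big(\mathcal E(g)\ge\tfrac1{32}(Q\log(n)/n)^{2-2/p}\Big)\ge\tfrac14 .$$

### 3.2 The original surrogate posterior

The estimator $\tilde f_{\lambda,\rho}$ in (1.1) is one draw from the distribution proportional to $\prod_i(e^{-\lambda\ell_i(\theta)/n}+1-\rho)\,\Pi(\mathrm d\theta)$.

**Proposition 6.** *Let $\rho\in(0,1)$ and $n_{\rm out}=0$, grant Assumption A with $p=2$, and put $\beta=\lambda V/n$.*

*(a) Suppose that $\varepsilon$ is conditionally symmetric and $\beta\le\big(20\log\frac e{1-\rho}\big)^{-1}$. For every non-random probability measure $\varrho$, with probability at least $1-\delta$,*

$$\mathcal E(\tilde f_{\lambda,\rho})\le(1+40\beta)\int\mathcal E\,\mathrm d\varrho+\frac8\lambda\big(\operatorname{KL}(\varrho\mid\Pi)+\log(2/\delta)\big).$$

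*(b) There is a well-specified one-parameter model with bounded asymmetric noise in which $\tilde f_{\lambda,\rho}$ is inconsistent for every fixed $\beta>0$.*

## 4 Application to Bayesian neural networks

Let $\mathbf X\in[0,1]^d$ and $n_{\rm out}=0$. Let $\mathcal F$ consist of the ReLU networks with $L$ hidden layers of width $r$ and parameters in $[-B,B]^Q$, $B\ge1$, with output clipped at $\pm C_f$. Bieringer et al. (2023) show that

$$|f_\theta(\mathbf x)-f_{\theta'}(\mathbf x)|\le4(2rB)^L(|\mathbf x|_1\vee1)|\theta-\theta'|_\infty .$$

So Proposition 1 applies, and Corollary 4(b) holds with $D\le CQL\log(drBn)$.

Suppose that, for all $N\ge2$, the function $f$ is approximated uniformly within $O(N^{-2\kappa})$ by a network of depth $O(\log N)$, width $O(N)$ and weights polynomial in $N$. Bieringer et al. derive this from Kohler and Langer (2021) for hierarchical Hölder functions, where $\kappa$ is the effective ratio of smoothness to dimension. For $N\le n$ we then have $D=O(N^2\log^3n)$.

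Put $a=2-2/p$, take $N^2\asymp(n/\log^3n)^{a/(2\kappa+a)}$, and let $m$ be a sufficiently large multiple of $D$. For large $n$, Corollary 4 gives with probability at least $1-1/n$

$$\mathcal E(\check f)=O\Big(N^{-4\kappa}+\Big(\frac{N^2\log^3n}n\Big)^a\Big)=O\Big(\Big(\frac{\log^3n}n\Big)^{\frac{2\kappa a}{2\kappa+a}}\Big).$$

For $p=2$ the same holds for $\widehat f$. In that case $a=1$, and this is the minimax rate for Gaussian noise up to logarithms (Schmidt-Hieber, 2020). Under the same variance condition, the rates that Fan et al. (2024) show to be tight correspond to $a=2/3$ for Huber networks and $a=1/2$ for least squares.

## 5 Conclusion

Coupling $O(\log\log n)$ copies of the parameter removes the factor 12, the symmetry condition and the exponential moments from (1.1). The posterior remains accessible to an exact mini-batch MALA. As in (1.1), the guarantees concern the invariant law. We prove no useful bound on the mixing time, and small batches force short steps. We have not optimized the constants, and we do not know whether a bounded number of copies suffices.

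## 6 Proofs

Section 6.1 compares clipped loss differences with risk differences, outside a set of very small prior mass. Section 6.2 turns any such comparison into a sharp oracle inequality. The two theorems follow in Sections 6.3 and 6.4. The other results are proved in Section 6.5, and a discretization lemma in Section 6.6.

Dividing $Y,f,f_\theta,C_f,\sigma$ by $\sqrt V$ and multiplying $\lambda$ by $V$ does not change the posterior law of the parameters. Except in Section 6.5 we therefore assume $V=1$. With $\mathsf d(\theta,\theta')=\|f_\theta-f_{\theta'}\|$ we then have

$$C_f\le\tfrac12,\qquad\mathsf d\le1,\qquad\mathcal E\le1,\qquad|\mathcal E(\theta)-\mathcal E(\theta')|\le2\mathsf d(\theta,\theta'),$$

and $\mathbb E[|Y-g(\mathbf X)|^p\mid\mathbf X]\le1$ whenever $\|g\|_\infty\le C_f$.

### 6.1 Compatibility between clipped differences and the excess risk

On the uncontaminated sample $(\mathbf X_i^0,Y_i^0)$ define the pseudo-metric

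$$\mathsf d_n(\theta,\theta')=\sum_{i=1}^n1\wedge\big((1+|Y_i^0|)\,|f_\theta(\mathbf X_i^0)-f_{\theta'}(\mathbf X_i^0)|\big).$$

**Lemma 7.** *There are a non-random set $N_0\subseteq\Theta$ with $|N_0|\le e^{2D}$ and a non-random measurable map $\theta\mapsto\bar\theta\in N_0$ with $\mathsf d(\theta,\bar\theta)\le1/n$, such that the following holds for $x\in[1,n]$. With probability at least $1-2e^{-x}$, the set*

$$G=\{\theta:\mathsf d_n(\theta,\bar\theta)\le C(D+x)\}$$

*satisfies $\Pi(G^c)\le\exp(-n^{25})$.*

Put $\bar\circ=\circ$. For a pair $\theta,\theta'$ write $\mathsf d=\mathsf d(\theta,\theta')$, $\bar{\mathsf d}=\mathsf d(\bar\theta,\bar\theta')$ and

$$\mu_k(\theta,\theta')=\mathcal E(\theta)-\mathcal E(\theta')-c_k\mathsf d^2.$$

This is the mean of $U_{ik}(\theta,\theta')$ on the uncontaminated sample. We have

$$|\mathsf d^2-\bar{\mathsf d}^2|\le4/n,\qquad|\mu_k(\theta,\theta')-\mu_k(\bar\theta,\bar\theta')|\le5/n.\tag{6.1}$$

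**Proposition 8.** *Fix $x\in[1,n]$ and non-random levels $M_k(a,b)\ge2$ for $a,b\in N_0\cup\{\circ\}$. Let $A_k=C(D+n_{\rm out}+x+k)$. With probability at least $1-5e^{-x}$ we have $\Pi(G^c)\le\exp(-n^{25})$ and, for all $k\le K$ and $\theta,\theta'\in G\cup\{\circ\}$, with $M=M_k(\bar\theta,\bar\theta')$,*

$$\Big|\frac1n\sum_i[U_{ik}(\theta,\theta')]_M-\mu_k(\theta,\theta')\Big|\le M\Big(\Big(\frac{2\bar{\mathsf d}}M\Big)^p+\frac{A_k}n\Big),\tag{6.2}$$

$$\#\{i:|U_{ik}(\theta,\theta')|>M\}\le2n\Big(\frac{2\bar{\mathsf d}}M\Big)^p+A_k.\tag{6.3}$$

*Proof.* We first work with the uncontaminated sample. For $|s|,|t|\le C_f$,

$$(y-s)^2-(y-t)^2-c_k(s-t)^2=2(t-s)\Big(y-\frac{(1-c_k)s+(1+c_k)t}2\Big).\tag{6.4}$$

The last fraction lies in $[-C_f,C_f]$. Hence $\mathbb E|U_{ik}(a,b)|^p\le(2\mathsf d(a,b))^p$.

Let $\psi(u)=[u]_1$. For all real $u$,

$$e^{\psi(u)}\le1+u+|u|^p,\qquad e^{\psi(u)^2}\le1+2|u|^p.$$

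The first bound follows from $e^u\le1+u+u^2$ if $|u|\le1$. Its right side is at least 3 if $u>1$, and at least 1 if $u<-1$. The second follows from $e^v\le1+2v$ on $[0,1]$.

Fix $k$ and $a,b\in N_0\cup\{\circ\}$. Put $\psi_i=\psi(U_{ik}(a,b)/M)$ and $v=(2\mathsf d(a,b)/M)^p$. Since $\psi$ is odd, independence gives

$$\mathbb Ee^{\pm\sum_i\psi_i}\le e^{\pm n\mu_k(a,b)/M+nv},\qquad\mathbb Ee^{\sum_i\psi_i^2}\le e^{2nv}.$$

There are at most $4e^{4D}$ pairs. Let $y_k=4D+\log4+k+x$. By Markov's inequality and a union bound, with probability at least $1-3e^{-x}$, for all $k,a,b$,

$$\Big|\sum_i\psi_i-\frac{n\mu_k(a,b)}M\Big|\le nv+y_k,\qquad\sum_i\psi_i^2\le2nv+y_k.$$

Intersect this event with that of Lemma 7. The partial derivatives of (6.4) in $s$ and $t$ are bounded by $2(1+|y|)$, and $M\ge2$. So replacing $(\bar\theta,\bar\theta')$ by $(\theta,\theta')$, with $M$ held fixed, changes the vector $(\psi_i)$ in $\ell^1$-norm by at most

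$$2\mathsf d_n(\theta,\bar\theta)+2\mathsf d_n(\theta',\bar\theta')\le C(D+x).$$

Passing to the observed sample changes it by at most $2n_{\rm out}$. The vector $(\psi_i^2)$ changes by at most twice as much. Now use (6.1), $[u]_M=M\psi(u/M)$ and $\mathbb 1_{\{|u|>M\}}\le\psi(u/M)^2$. ∎

### 6.2 A PAC-Bayes bound for coupled copies

In the next statement the sample is fixed, and the probability refers only to the draw.

**Proposition 9.** *Let $0<\lambda\le n^{10}$, $x\in[1,n]$, $\eta>0$ and $\Pi(G^c)\le\exp(-n^{25})$. Let $T_1,\dots,T_K$ be measurable functions on $(\Theta\cup\{\circ\})^2$, bounded in absolute value by $n^{10}$, such that*

$$|T_k(\theta,\theta')-\mu_k(\theta,\theta')|\le c_k\mathsf d^2+e_k,\qquad e_k=k\eta/c_k,\tag{6.5}$$

*for all $\theta,\theta'\in G\cup\{\circ\}$. Draw $\boldsymbol\theta$ from the law proportional to $\exp(-\lambda\sum_kkT_k(\theta_k,\theta_{k+1}))\,\Pi^{\otimes K}(\mathrm d\boldsymbol\theta)$. With probability at least $1-2e^{-x}$, the average $g=\sum_kw_kf_{\theta_k}$ satisfies*

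$$\mathcal E(g)\le F_\lambda+C\eta+\frac{x+2}\lambda+\frac1n.$$

*Proof.* Write $\mathcal E_j=\mathcal E(\theta_j)$, $\mathsf d_j=\mathsf d(\theta_j,\theta_{j+1})$ and $H_k=\sum_{j\le k}jT_j(\theta_j,\theta_{j+1})$.

*Step 1: the exceptional set.* Since $|\lambda H_K|\le n^{22}$, the density of $\boldsymbol\theta$ with respect to $\Pi^{\otimes K}$ is at most $\exp(2n^{22})$. So all $\theta_k$ lie in $G$, except with probability $K\exp(2n^{22}-n^{25})\le e^{-x}$. Also $\Pi(G^c)\le e^{-\lambda}/2$ and $F_\lambda\le1$, so (3.1) gives

$$\int_Ge^{-\lambda\mathcal E}\,\mathrm d\Pi\ge\tfrac12e^{-\lambda F_\lambda}.\tag{6.6}$$

*Step 2: conditioning on the later copies.* Given $\theta_{k+1},\dots,\theta_K$, the vector $(\theta_1,\dots,\theta_k)$ has $\Pi^{\otimes k}$-density $e^{-\lambda H_k}/Z_k$, where $Z_k$ depends only on $\theta_{k+1}$. Thus $Z_ke^{\lambda H_k}$ has mean one. With probability at least $1-e^{-x}$, Markov's inequality gives

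$$\lambda H_k\le-\log Z_k+x+k\log2\qquad\text{for all }k\le K.\tag{6.7}$$

*Step 3: cancellation.* We have $\sum_{j\le k}j(\mathcal E_j-\mathcal E_{j+1})=\sum_{j\le k}\mathcal E_j-k\mathcal E_{k+1}$. For arguments in $G\cup\{\circ\}$, (6.5) therefore yields

$$\sum_{j\le k}\big(\mathcal E_j-2jc_j\mathsf d_j^2-je_j\big)\le H_k+k\mathcal E_{k+1}\le\sum_{j\le k}(\mathcal E_j+je_j).\tag{6.8}$$

The upper bound contains no interaction between the copies. Restricting the integral $Z_k$ to $G^k$ and using (6.6), we get for $\theta_{k+1}\in G\cup\{\circ\}$

$$-\log Z_k\le\lambda\Big(kF_\lambda-k\mathcal E_{k+1}+\sum_{j\le k}je_j\Big)+k\log2.$$

Insert this and the lower bound of (6.8) into (6.7). The terms $k\mathcal E_{k+1}$ cancel. On the events of Steps 1 and 2, the numbers

$$a_j=\mathcal E_j-F_\lambda-2jc_j\mathsf d_j^2-2je_j-\frac{x+2}\lambda$$

thus satisfy $\sum_{j\le k}a_j\le0$ for every $k\le K$. The weights decrease, so summation by parts gives $\sum_{j\le K}w_ja_j\le0$. Since $2jc_jw_j=w_{j+1}/4$ and $F_\lambda\ge0$,

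$$\sum_{j\le K}w_j\mathcal E_j\le F_\lambda+\frac14\sum_{j\le K}w_{j+1}\mathsf d_j^2+2\sum_{j\le K}jw_je_j+\frac{x+2}\lambda.\tag{6.9}$$

*Step 4: the gain from averaging.* Put $v_j=\|f_{\theta_j}-g\|^2$ for $j\le K+1$. Then

$$\mathcal E(g)=\sum_{j\le K+1}w_j\mathcal E_j-\sum_{j\le K+1}w_jv_j$$

and

$$\sum_{j\le K}w_{j+1}\mathsf d_j^2\le2\sum_{j\le K}(w_jv_j+w_{j+1}v_{j+1})\le4\sum_{j\le K+1}w_jv_j.$$

Together with (6.9) and $\mathcal E_{K+1}\le1$, this gives

$$\mathcal E(g)\le F_\lambda+2\sum_{j\le K}jw_je_j+\frac{x+2}\lambda+w_{K+1}.$$

Finally, $w_j\le w_j/w_1=2^{2-j-2^{j-1}}$. Hence $w_{K+1}\le1/n$ and $jw_je_j\le64j^32^{-j}\eta$, which is summable. ∎

### 6.3 Proof of Theorem 2

Let $x=\log(7/\delta)$. If $x>n$, the claim follows from $\mathcal E(\widehat f)\le1$. Otherwise apply Proposition 8 with $M_k=4/c_k$, and put $T_k=n^{-1}\sum_i[U_{ik}]_{M_k}$.

Since $M_k(2\bar{\mathsf d}/M_k)^2=c_k\bar{\mathsf d}^2$, the bounds (6.1) and (6.2) give (6.5) with $\eta=C(D+n_{\rm out}+x)/n$. Since $2^{2^{K-1}}<n$, we also have $|T_k|\le64Kn\le n^{10}$. Proposition 9 with $\lambda=n$ proves the claim. The total failure probability is at most $7e^{-x}=\delta$. ∎

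### 6.4 Proof of Theorem 3

*Integrating out $J$ and $t$.* Fix $k,\theta,\theta'$, and let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered values of $U_{ik}(\theta,\theta')$. For each $J$, the function $t\mapsto S_k$ is convex and piecewise linear. Its slopes take both signs and have absolute values in $[1/(2n),1]$. Therefore

$$\frac2\lambda\le e^{\lambda\min_tS_k}\int_{\mathbb R}e^{-\lambda S_k}\,\mathrm dt\le\frac{4n}\lambda.$$

The minimum over $t$ is attained at the $(m+1)$-th smallest value with index outside $J$. It is least when $J$ indexes the $m$ largest values. Hence

$$S_k^*:=\min_{J,t}S_k=\frac1n\Big(\frac12U_{(m+1)}+\sum_{i=m+2}^{n-m}U_{(i)}\Big).$$

For a given sample this is bounded in $\theta,\theta'$, so (2.3) is proper. Its $\boldsymbol\theta$-marginal is the law in Proposition 9 with

$$T_k=-\frac1\lambda\log\Big(\frac\lambda2\sum_J\int e^{-\lambda S_k}\,\mathrm dt\Big),\qquad0\le S_k^*-T_k\le\frac1\lambda\log\Big(2n\binom nm\Big)\le\frac mn.\tag{6.10}$$

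*Verifying (6.5).* Let $x=\log(8/\delta)$ and $\tau=m/(4n)$. Choose $C_0$ so large that $A_K\le m/2$ and $x+2+n_{\rm out}\le m$. Apply Proposition 8 with

$$M=2\vee\big(2\bar{\mathsf d}\,\tau^{-1/p}\big),$$

so that $(2\bar{\mathsf d}/M)^p\le\tau$. By (6.3), at most $m$ of the $|U_{ik}|$ exceed $M$. Thus $U_{(m+1)},\dots,U_{(n-m)}\in[-M,M]$, and

$$\Big|S_k^*-\frac1n\sum_i[U_{ik}]_M\Big|\le\frac{3m}nM=12\tau M.$$

The right side of (6.2) is at most $3\tau M$. Consequently

$$|S_k^*-\mu_k|\le30\tau+30\bar{\mathsf d}\,\tau^{1-1/p}\le30\tau+c_k\bar{\mathsf d}^2+\frac{225}{c_k}\tau^{2-2/p}.$$

By (6.1), (6.10) and $\tau\le\tau^{2-2/p}$, condition (6.5) holds with $\eta=C\tau^{2-2/p}$.

*The remaining conditions.* If $C_f^2\le1/n$, then $\mathcal E(\check f)\le4/n$ and there is nothing to prove. Otherwise $n\le\lambda\le n^3$.

Let $W$ count the uncontaminated responses with $|Y_i^0|>n$. Since $\mathbb P(|Y|>n)\le1/n$, we have $\mathbb Ee^W\le e^2$. So $W\le x+2$ with probability at least $1-e^{-x}$. On this event at most $m$ observed responses exceed $n$ in absolute value. By (6.4) and (6.10), $|T_k|\le2n+3$ for all arguments.

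Proposition 9 now gives the claim, with total failure probability at most $8e^{-x}=\delta$. ∎

### 6.5 Remaining proofs

**Proof of Proposition 1.** Condition on the gradient batch, whose law does not depend on the state. For an admissible proposal, $|u_i|<h_i$. The indices are drawn in step 2 independently with probabilities $1-e^{-h_i}$, so they enter $I$ independently with probabilities $\pi_i(u_i)$. For the reverse move these probabilities are $\pi_i(-u_i)$. The MH ratio with auxiliary variable $I$ is therefore

$$\frac{q(\omega\mid\omega')}{q(\omega'\mid\omega)}\prod_{i\in I}e^{-u_i}\frac{\pi_i(-u_i)}{\pi_i(u_i)}\prod_{i\notin I}e^{-u_i}\frac{1-\pi_i(-u_i)}{1-\pi_i(u_i)}.$$

Every factor of the last product equals one. So detailed balance holds for each $I$ and each batch, and hence for the chain.

On the compact box, $q$ is bounded away from zero, and $\mathbb P(I=\emptyset)\ge e^{-\rho n}$. The kernel thus dominates a fixed multiple of Lebesgue measure on $\{\omega'\in\Omega:|\omega'-\omega|_\infty<r_\rho\}$. A finite power of it satisfies Doeblin's condition. Each of steps 1 and 2 uses at most $\rho n$ observations on average. ∎

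**Proof of Corollary 4.** In case (a) put $r=(2\Delta n)^{-1}$ and $D_0=-\log\Pi(\theta^*+r\mathcal B_1)=D-Q\log n\ge0$. By symmetry and convexity, $r\mathcal B_1\subseteq\Theta$. Take a maximal $2rn^{1-t}$-separated subset of $\Theta$. It yields an $n^{-t}$-net of $\mathcal F$. The open balls of radius $rn^{1-t}$ around its points are disjoint and lie in $2\Theta$. So it has at most $2^Qe^{D_0}n^{(t-1)Q}\le e^{tD}$ points.

In case (b) a grid yields an $n^{-t}$-net with $\lceil B\Delta n^t\rceil^Q\le e^{tD}$ points. Thus Assumption B holds in both cases.

In both cases the ball of radius $(\Delta n)^{-1}$ around $\theta^*$ has prior mass at least $e^{-D}$, and $\mathcal E\le\mathcal E(\theta^*)+4C_f/n$ on it. Taking $\varrho$ to be $\Pi$ conditioned on this ball gives $F_\lambda\le\mathcal E(\theta^*)+V(1+D)/n$ for both choices of $\lambda$. The last term is absorbed into the remainders. ∎

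**Proof of Proposition 5.** Split $[-1,1]^Q$ into $n^Q$ equal cubes with centers $v$. Let $\mathbf X$ be uniform on $[0,1]$, and assign distinct Rademacher functions $r_v$ to the centers. Put $q=Q\log(n)/(4n)$, $b=q^{1-1/p}/2$ and

$$f_\theta=b\sum_v(1-n|\theta-v|_\infty)_+\,r_v.$$

This class is bounded by one and $n$-Lipschitz.

Under $\mathbb P_v$ let $Y=q^{-1/p}\zeta\xi$. Here $\xi\in\{\pm1\}$ has conditional mean $r_v(\mathbf X)/2$, and $\zeta\sim\mathrm{Ber}(q)$ is independent of $(\mathbf X,\xi)$. Then $f=f_v$ and $\mathbb E[|Y|^p\mid\mathbf X]=1$, so $\sigma=2$ is admissible.

For $v\ne v'$ we have $\|f_v-f_{v'}\|^2=2b^2$ and $\operatorname{KL}(\mathbb P_v\mid\mathbb P_{v'})=\frac q4\log3\le q$. By Fano's inequality, for some $v$ the event $\mathcal E(g)\ge b^2/2$ has probability at least $1-(nq+\log2)/(Q\log n)\ge1/4$. ∎

**Proof of Proposition 6.** Let $\psi_\rho(x)=-\log(e^{-x}+1-\rho)$. Then $0<\psi_\rho'\le1$, $-\frac14\le\psi_\rho''<0$ and $a:=\psi_\rho'(0)\ge\frac12$.

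(a) Rescale so that $V=1$. Put $\phi(u)=\psi_\rho(\beta u^2)$ and $b=\log\frac e{1-\rho}\ge1$. Differentiation gives

$$|\phi''(u)-2a\beta|\le\tfrac32\beta^2u^2,\qquad|\phi'(u)|=\frac{2\beta|u|}{1+e^{1-b+\beta u^2}}\le2\sqrt{\beta b}\le1.$$

For $\beta u^2>b$, the bound on $\phi'$ uses $e^{1-b+\beta u^2}\ge\beta u^2/b$.

Let $h=(f-f_\theta)(\mathbf X)$ and $Z=\phi(\varepsilon+h)-\phi(\varepsilon)$. Then $|Z|\le1$. Also $|Z|\le\beta|h||2\varepsilon+h|$, so $\mathbb EZ^2\le4\beta^2\mathcal E(\theta)$. By symmetry $\mathbb E[\phi'(\varepsilon)\mid\mathbf X]=0$, and Taylor's formula yields $|\mathbb EZ-a\beta\mathcal E(\theta)|\le\frac34\beta^2\mathcal E(\theta)$. Since $e^z\le1+z+z^2$ on $[-1,1]$, the sum $S(\theta)$ of the $n$ sample copies of $Z$ satisfies

$$\mathbb Ee^{\pm S(\theta)}\le e^{\lambda(\pm a+5\beta)\mathcal E(\theta)}.$$

The surrogate posterior has $\Pi$-density $e^{-S}/W$ with $W=\int e^{-S}\,\mathrm d\Pi$. For a draw $\tilde\theta$, Fubini's theorem gives $\mathbb E[We^{\lambda(a-5\beta)\mathcal E(\tilde\theta)}]\le1$. Jensen's inequality gives $\mathbb E\exp\int(S-\lambda(a+5\beta)\mathcal E)\,\mathrm d\varrho\le1$. Moreover $-\log W\le\int S\,\mathrm d\varrho+\operatorname{KL}(\varrho\mid\Pi)$. Two applications of Markov's inequality show that, with probability at least $1-\delta$,

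$$\lambda(a-5\beta)\mathcal E(\tilde\theta)\le\lambda(a+5\beta)\int\mathcal E\,\mathrm d\varrho+\operatorname{KL}(\varrho\mid\Pi)+2\log(2/\delta).$$

The claim follows from $a-5\beta\ge1/4$.

(b) Let $f=0$ and $f_\theta\equiv\theta\in[-1,1]$, with the uniform prior. Let $\varepsilon$ equal $-1$ and $2$ with probabilities $2/3$ and $1/3$. With $\nu=\lambda/n$ and $\phi(u)=\psi_\rho(\nu u^2)$,

$$\mathbb E\phi'(\varepsilon)=\tfrac43\nu\big(\psi_\rho'(4\nu)-\psi_\rho'(\nu)\big)\ne0.$$

So $0$ does not minimize the continuous function $\theta\mapsto\mathbb E\phi(\varepsilon-\theta)$. By the uniform law of large numbers, the posterior mass of a fixed neighborhood of $0$ tends to zero. ∎

### 6.6 Proof of Lemma 7

Let $l_*=\lceil26\log_2n\rceil$ and $\eta_l=n^{-2^{l+1}}$ for $0\le l\le l_*$. Assumption B provides $\eta_l$-nets $N_l\subseteq\Theta$ for $\mathsf d$ with $\log|N_l|\le2^{l+1}D$. Link each $\theta$ to a nearest point of $N_{l_*}$, and each point of $N_{l+1}$ to a nearest point of $N_l$, breaking ties by a fixed order. Following the links defines $\bar\theta\in N_0$, with $\mathsf d(\theta,\bar\theta)\le\sum_l\eta_l\le1/n$.

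The summands of $\mathsf d_n(a,b)$ are independent, lie in $[0,1]$ and have mean at most $2\mathsf d(a,b)$. Let $t_l=2^l\log n$. For a link from $a\in N_{l+1}$ to $b\in N_l$,

$$\mathbb Ee^{t_l\mathsf d_n(a,b)}\le\exp(2ne^{t_l}\eta_l)\le e^2.$$

By a union bound, with probability at least $1-e^{-x}$, every such link at every level $l<l_*$ satisfies

$$\mathsf d_n(a,b)\le\frac{2^{l+2}D+x+l+3}{2^l\log n}.$$

These bounds sum to at most $(4Dl_*+2x+8)/\log n\le C(D+x)$.

It remains to treat the first link, from $\theta$ to $N_{l_*}$. Let $E$ be the set of $\theta$ for which its $\mathsf d_n$-length exceeds one. By Fubini's theorem, $\mathbb E\,\Pi(E)\le2n\eta_{l_*}\le2n\exp(-2n^{26})$. Hence $\Pi(E)>\exp(-n^{25})$ has probability at most $e^{-n}\le e^{-x}$. Outside the two exceptional events, the triangle inequality gives $G^c\subseteq E$, which proves the lemma. ∎

## References

- Alquier, P. (2008). PAC-Bayesian bounds for randomized empirical risk minimizers. *Math. Methods Statist.* 17.
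- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Audibert, J.-Y. and Catoni, O. (2010). Linear regression through PAC-Bayesian truncation. arXiv:1010.0072.
- Baraud, Y. (2024). From robust tests to Bayes-like posterior distributions. *Probab. Theory Related Fields* 188.
- Bieringer, S., Kasieczka, G., Steffen, M. F. and Trabs, M. (2023). The surrogate Gibbs-posterior of a corrected stochastic MALA: Towards uncertainty quantification for neural networks. arXiv:2310.09335.
- Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.
- Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? *Ann. Statist.* 52.
- Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.
- Khribch, E. M. and Alquier, P. (2026). Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325.
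- Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.
- Koltchinskii, V. and Panchenko, D. (2000). Rademacher processes and bounding the risk of function learning. *High Dimensional Probability II*.
- Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* 42.
- Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
- Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49.
- Mendelson, S. (2019). An unrestricted learning procedure. *J. ACM* 66.
- Oliveira, R. I. and Resende, L. (2023). Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
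- Wang, C. and Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.
- Yuan, W. and Wang, G. (2024). Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.
- Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*.
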